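# Consistency of the Dirichlet posterior under right censoring: a short proof by self-consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ghosh and Ramamoorthi that a Dirichlet process prior for a survival distribution has a consistent posterior under independent right censoring. We assume only that the prior parameter and the censoring distribution reach as far to the right as the true survival distribution. Continuity and compact support are not needed. Two variance bounds show that a draw from the posterior nearly solves Efron's self-consistency equation, and one integration turns this into an explicit bound on its error.

## 1 Introduction

Susarla and Van Ryzin (1976) applied the Dirichlet process prior of Ferguson (1973) to right censored data, and in 1978 they proved that the resulting Bayes estimate is consistent. Consistency of the whole posterior is the main theorem, Theorem 1, of Ghosh and Ramamoorthi (1995), who take the true survival and censoring distributions to be continuous with compact support. Their argument passes to the law of the observations and returns by inverting the censoring map. It therefore needs an identifiability theorem and the continuity of the inverse.

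The simplest later proof known to us is that of Ghosh, Ramamoorthi and Srikanth (1999); see also Ghosh and Ramamoorthi (2003, Chapter 9). It represents the posterior as a Pólya tree on partitions determined by the data, writes the posterior moments as products of Kaplan–Meier type, and finds the limits of these products. Kim and Lee (2001) treat a class of neutral to the right priors through the Lévy measure of the posterior cumulative hazard.

The proof in Section 2 needs no product formula, hazard function, identifiability theorem or property of the Kaplan–Meier estimate. Draw a distribution $P$ from the posterior together with the unobserved lifetimes. Given the lifetimes, $P$ is close to their empirical distribution. Given $P$, that empirical distribution is close to its conditional mean. So $P$ nearly satisfies the self-consistency equation of Efron (1967), and this equation bounds the error at time $t$ by the errors at earlier times. Apart from the definition and conjugacy of the Dirichlet process, the only result we quote in the proof is the Glivenko–Cantelli theorem on the line.

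The ingredients have a history. Completing the data exhibits the posterior as a mixture of Dirichlet processes, as in Antoniak (1974) and Blum and Susarla (1977). The two conditional distributions are those used for simulation by Doss (1994). Self-consistency, and the integral equation it gives for the error, has been used in the large sample theory of point estimates by Tsai and Crowley (1985) and Gu and Zhang (1993), and Tsai (1986) relates it to Bayes estimates. What we have not seen elsewhere is its application to a draw from the posterior.

## 2 Dirichlet process prior for the survival distribution

Let the lifetimes $X_i$ and the censoring times $Y_i$ be independent i.i.d. sequences with distributions $P$ and $Q$ on $[0,\infty)$. We observe
$$Z_i=X_i\wedge Y_i,\qquad \Delta_i=1\{X_i\le Y_i\},\qquad 1\le i\le n.$$
Under the prior, $P$ is a Dirichlet process $D_\alpha$, where $\alpha$ has total mass $M\in(0,\infty)$. The distribution $Q$ is independent of $P$ and may have any prior. The true pair is $(P_0,Q_0)$, and we write $\bar F(t)=P(t,\infty)$ and $\bar F_0(t)=P_0(t,\infty)$. The posterior is *consistent* if, almost surely under $(P_0,Q_0)$, the posterior distribution of $P$ converges weakly to $\delta_{P_0}$.

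We use two conditions, each required for all $t\ge 0$.

**A 1** *If $P_0(t,\infty)>0$ then $\alpha(t,\infty)>0$.*

**A 2** *If $P_0[t,\infty)>0$ then $Q_0[t,\infty)>0$.*

Both hold under the hypotheses of Theorem 1 of Ghosh and Ramamoorthi (1995). There $P_0$ is carried by the support $[0,a_1]$ of $\alpha$, which gives A1. Also $P_0$ is continuous and $P_0(t,\infty)>0$ implies $Q_0(t,\infty)>0$, which gives A2. Their theorem is thus a special case of the one below.

We need two facts from Ferguson (1973). Let $P\sim D_\gamma$, where $\gamma$ has total mass $m$.

(i) For a Borel set $B$, $P(B)$ has a beta distribution, possibly degenerate, with mean $\gamma(B)/m$ and variance at most $1/(4m)$.

(ii) Given a sample $x_1,\dots,x_k$ from $P$, the distribution of $P$ is $D_{\gamma+\sum\delta_{x_i}}$.

Let $C=\{i\le n:\Delta_i=0\}$ and $\beta=\alpha+\sum_{i\notin C}\delta_{Z_i}$. By the posterior we mean its usual version,
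$$\Pi_n(dP)\ \propto\ \prod_{i\in C}\bar F(Z_i)\;D_\beta(dP).\tag{1}$$
This is Bayes' rule. The $Y_i$ are independent of $P$ and the lifetimes, so they may be held fixed. For each possible $C$, the exact observations change $D_\alpha$ to $D_\beta$ by (ii), and the product is the probability, given $P$, that the other lifetimes exceed their censoring times. Almost surely under $(P_0,Q_0)$, each censored $Z_i$ has $\bar F_0(Z_i)>0$, so under A1 the normalizing constant is positive by (i). We write $E_n$ for expectation under $\Pi_n$.

Let $H_n$ be the empirical distribution of the $(Z_i,\Delta_i)$ and $H_0$ their true distribution. Put
$$\kappa_n=\sum_{j=0,1}\ \sup_I\big|(H_n-H_0)(I\times\{j\})\big|,\qquad \epsilon_n=\frac Mn+\frac1{\sqrt n}+\kappa_n,$$
where $I$ runs over the half-lines $(z,\infty)$ and $[z,\infty)$, $z\ge0$. Apply the Glivenko–Cantelli theorem to the variables that equal $Z_i$ when $\Delta_i=j$ and $-1$ otherwise. It shows that $\epsilon_n\to0$ almost surely.

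**Theorem 1** *Assume A1. Almost surely under $(P_0,Q_0)$, for all $n\ge1$ and $t\ge0$,*
$$Q_0[t,\infty)^2\;E_n\big|\bar F(t)-\bar F_0(t)\big|\ \le\ \epsilon_n.\tag{2}$$
*If A2 also holds, the posterior is consistent at $(P_0,Q_0)$.*

**Proof.** Fix the data and $t$. For each $P$ define
$$w(y)=\frac{\bar F(t)}{\bar F(t\wedge y)},\qquad \varphi(z,0)=w(z),\qquad \varphi(z,1)=1\{z>t\},$$
with $0/0=1$. Thus $\varphi(Z_i,\Delta_i)$ is the probability under $P$ that the $i$th lifetime exceeds $t$, given what was observed. With $H\varphi=\int\varphi\,dH$, Efron's equation reads $\bar F(t)=H_n\varphi$.

*Step 1: a posterior draw is nearly self-consistent.* Draw $P$ from $D_\beta$, draw $X_i^*$, $i\in C$, independently from $P$, and condition on the event that $X_i^*>Z_i$ for all $i\in C$. By (1), $P$ now has distribution $\Pi_n$. Set $X_i^*=Z_i$ for $i\notin C$, and let $U$ be the proportion of $X_1^*,\dots,X_n^*$ that exceed $t$.

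Given the $X_i^*$, the distribution of $P$ is $D_{\alpha+\sum_1^n\delta_{X_i^*}}$ by (ii), because the conditioning event involves only the $X_i^*$. By (i), $\bar F(t)$ has conditional mean $(\alpha(t,\infty)+nU)/(M+n)$, which is within $M/n$ of $U$, and conditional variance at most $1/(4n)$.

Given $P$, the $X_i^*$ are independent, and $X_i^*>t$ with probability $\varphi(Z_i,\Delta_i)$. So $U$ has conditional mean $H_n\varphi$ and conditional variance at most $1/(4n)$.

The triangle inequality now gives $E_n|\bar F(t)-H_n\varphi|\le M/n+1/\sqrt n$. Each $\varphi(\cdot,j)$ is nondecreasing with values in $[0,1]$, so its level sets $\{\varphi(\cdot,j)>u\}$ are half-lines or empty. Integrating over $u\in(0,1)$ gives $|H_n\varphi-H_0\varphi|\le\kappa_n$ for every $P$. Hence
$$E_n\big|\bar F(t)-H_0\varphi\big|\le\epsilon_n.\tag{3}$$

*Step 2: self-consistency bounds the error.* Considering $Y_i<t$ and $Y_i\ge t$ separately, we see that $\varphi(Z_i,\Delta_i)=w(Y_i)\,1\{X_i>t\wedge Y_i\}$. Therefore $H_0\varphi=\int w(y)\bar F_0(t\wedge y)\,Q_0(dy)$. Since $\bar F(t)=w(y)\bar F(t\wedge y)$ for every $y$,
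$$\bar F(t)-H_0\varphi=\int w(y)\,(\bar F-\bar F_0)(t\wedge y)\,Q_0(dy).\tag{4}$$
Write $e(t)=E_n|\bar F(t)-\bar F_0(t)|$ and $g(t)=Q_0[t,\infty)$. As $w=1$ on $[t,\infty)$ and $0\le w\le1$, (3) and (4) give, for every $t$,
$$g(t)e(t)\le\epsilon_n+\int_{[0,t)}e\,dQ_0.\tag{5}$$
Integrate this inequality with respect to $Q_0$ over $[0,t)$. By Fubini's theorem,
$$\int_{[0,t)}\big\{g(y)-Q_0(y,t)\big\}\,e(y)\,Q_0(dy)\le\epsilon_n\,(1-g(t)).$$
The factor in braces is at least $g(t)$, so $g(t)\int_{[0,t)}e\,dQ_0\le\epsilon_n(1-g(t))$. Multiplying (5) by $g(t)$ and substituting this bound gives $g(t)^2e(t)\le\epsilon_n$, which is (2).

*Step 3: consistency.* Let $0<\eta<1$ and choose a quantile $s$ with $P_0(s,\infty)\le\eta\le P_0[s,\infty)$. By A2, $g(s)>0$. For $t\le s$, (2) gives $e(t)\le\epsilon_n/g(s)^2$. For $t>s$,
$$|\bar F(t)-\bar F_0(t)|\le\max\{\bar F(s),\bar F_0(s)\}\le|\bar F(s)-\bar F_0(s)|+\eta.$$
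Thus $\sup_te(t)\le\epsilon_n/g(s)^2+\eta$. As $\eta$ is arbitrary, $\sup_te(t)\to0$ on the almost sure event that $\epsilon_n\to0$. Every weak neighbourhood of $P_0$ contains a set of the form $\{P:|\bar F(t_j)-\bar F_0(t_j)|<r,\ j=1,\dots,k\}$ with $r>0$. By Markov's inequality its posterior probability tends to 1. $\square$

**Remark 1** *Ghosh and Ramamoorthi (1995, Remark 1) expected that compact support could be dropped. Versions without it appear in the later work cited in Section 1, and we claim no priority for that extension. The present argument also covers atoms and ties, and gives the finite sample bound (2), with no extra work.*

**Remark 2** *The 1995 proof uses the assertion that, for independent $P\sim D_{\alpha_1}$ and $Q\sim D_{\alpha_2}$, the law of $(Z,\Delta)$ is a Dirichlet process whose parameter is the image of $\alpha_1\times\alpha_2$. This does not hold in general. If $\alpha_1$ and $\alpha_2$ are Lebesgue measure on $[0,2]$, the probability of $\{Z>1\}$ is a product of two independent uniform variables and has second moment $1/9$. The asserted $\mathrm{Beta}(1,3)$ distribution has second moment $1/10$. The proof above does not involve the prior induced on the law of $(Z,\Delta)$.*
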